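# A Short Proof of NTK Constancy for Barlow Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models are a popular proxy for wide neural networks in self-supervised learning. Fleissner, Anil and Ghoshdastidar justified this proxy for two-layer networks under the Barlow Twins loss: if the initial loss is below one and the initial neural tangent kernel (NTK) is positive definite, then training converges in a width-independent time, during which the NTK barely moves. We give a self-contained proof of their theorem that takes about one page. It keeps their decay rate, covers every embedding dimension, and needs no bound on the network outputs, the speed of the weights, or the Hessian. The required width drops from exponential to linear in the training time. As a separate consequence of the same two lemmas, the NTK stays nearly constant for all time even when the initial loss is not below one.

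## 1 INTRODUCTION

Self-supervised learning (SSL) builds representations from unlabeled data by asking that two augmented views of a sample be embedded similarly. Barlow Twins (Zbontar et al., 2021) does so by driving the cross-correlation matrix of the two embeddings to the identity. Much of the theory of such methods replaces the network by a kernel model. This is appropriate when the NTK (Jacot et al., 2018) stays close to its initial value throughout training.

Fleissner et al. (2025) proved that it does for wide two-layer networks. Most of their effort goes into confining the weights to a ball of width-independent radius. They bound the growth of the last layer, deduce a bound on the kernel, apply Grönwall's inequality to bound the embeddings, and then estimate the velocity of each weight. The resulting radius is exponential in the training time $T$. Two lemmas on the Hessian, taken from earlier work, convert this radius into a bound on the change of the NTK.

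We show that this whole chain can be removed. What matters is the displacement of the weights, and their speed need not be controlled. A gradient flow that can lose at most one unit of loss travels at most $\sqrt T$ in time $T$. Moreover, the NTK is an average over $M$ neurons, so by Cauchy–Schwarz such a displacement changes it by $O(\sqrt{T/M})$. The only computation specific to Barlow Twins is a short lower bound on the gradient.

Sections 2 and 3 review earlier work and fix notation. Section 4 states the theorem and Section 5 proves it in full. Section 6, which that proof does not use, removes the assumption on the initial loss.

## 2 RELATED WORK

Closest to this paper is Fleissner et al. (2025), whose Theorem 4.4 and Corollary 4.5 we reprove. The result is restated in the survey of Esser et al. (2025), and we know of no other proof. The original argument relies on Hessian estimates of Anil et al. (2024), which extend those of Liu et al. (2020). We keep one of its ideas: our Lemma 4.2, without the absolute values, appears in Appendix A.3 of Fleissner et al. (2025). We derive it from scratch.

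Our other tools are classical. The $\sqrt T$ estimate is the standard energy bound for gradient flows. It underlies the finite-horizon lazy training theorem of Chizat et al. (2019); see also Josz (2023, Eq. 5). Perturbing a two-layer kernel neuron by neuron is familiar from Du et al. (2019), and continuity of the NTK in the Wasserstein distance plays a similar role in mean-field analyses such as Herty and Liu (2026). Our contribution is to show that these tools make most of the original proof unnecessary.

Section 6 uses Łojasiewicz's method of bounding the length of a trajectory by integrating a gradient inequality. Kurdyka (1998) and Josz (2023) develop this method across several critical values, on bounded sets. We supply an explicit inequality for Barlow Twins whose constant does not depend on the width.

## 3 FORMAL SETUP

We use the setting of Fleissner et al. (2025), with the idealized loss of Simon et al. (2023). The data are $N$ pairs $(x_n,x_n^+)$ of unit vectors in $\mathbb R^d$. The network is

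$$f(x)=\frac1{\sqrt M}\sum_{m=1}^M w_m\,\phi(v_m^\top x),\qquad w_m\in\mathbb R^K,\quad v_m\in\mathbb R^d,$$

and the loss is

$$\mathcal L=\|C-I\|_F^2,\qquad C=\frac1{2N}\sum_{n=1}^N\Big(f(x_n)f(x_n^+)^\top+f(x_n^+)f(x_n)^\top\Big).$$

The weights $\theta=(w_m,v_m)_{m\le M}$ follow the gradient flow $\dot\theta_t=-\nabla\mathcal L(\theta_t)$, and we write $\mathcal L(t)=\mathcal L(\theta_t)$. The initial neurons $(w_m^0,v_m^0)$ are i.i.d., with independent centered Gaussian entries of fixed positive variance.

**The activation.** We assume that $|\phi|\le c$, $|\phi'|\le c$, and that $\phi'$ is $c$-Lipschitz. The last condition is the meaning of "smooth" in the Hessian bound of Anil et al. (2024), on which the original proof depends. Remark 4.6 covers the weaker reading in which $\phi''$ may be unbounded.

**The kernel.** The NTK is the $K\times K$ matrix $K_\theta(x,x')$ with entries $\langle\nabla_\theta f_k(x),\nabla_\theta f_l(x')\rangle$. Let $J$ be the Jacobian of the $2N$ stacked training outputs with respect to $\theta$. The kernel matrix $\mathbf K_\theta=JJ^\top$ consists of $2N\times 2N$ blocks $K_\theta(x,x')$. Unmarked norms are Euclidean for vectors and spectral for matrices.

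**The good event.** Fix $\epsilon\in(0,1)$ and define $A\ge1$ by $A^2=\epsilon^{-1}\,\mathbb E(1+\|w_1^0\|^2)^2$. Let $\mathcal E$ be the event that

$$\frac1M\sum_{m=1}^M\big(1+\|w_m^0\|^2\big)^2\le A^2\qquad\text{and}\qquad\mathcal L(0)>0.$$

The first condition has probability at least $1-\epsilon$ by Markov's inequality. The second holds almost surely, because for fixed $(v_m)$ the entry $C_{11}-1$ is a nonzero polynomial in $(w_m)$. Thus $\mathbb P(\mathcal E)\ge1-\epsilon$ at every width.

## 4 MAIN RESULT

The proof rests on two facts, neither of which involves the dynamics.

1. On a ball of fixed radius around $\theta_0$, the kernel of a wide network is nearly constant.
2. Where the kernel is positive definite, the spectrum of $C$ bounds the gradient from below.

For $R,\lambda>0$, define the width threshold

$$M(R)=R^2\big(1+16Nc^2A/\lambda\big)^2.$$

**Lemma 4.1 (The kernel on a ball).** *On $\mathcal E$, if $\|\theta-\theta_0\|\le R\le\sqrt M$, then for all $\|x\|,\|x'\|\le1$,*

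$$\|K_\theta(x,x')-K_{\theta_0}(x,x')\|\le\frac{4c^2AR}{\sqrt M}.\tag{1}$$

*If also $\lambda_{\min}(\mathbf K_{\theta_0})\ge\lambda$ and $M>M(R)$, then $\lambda_{\min}(\mathbf K_\theta)>\lambda/2$.*

**Lemma 4.2 (Lower bound on the gradient).** *For any $\theta$, let $\gamma_1,\dots,\gamma_K$ be the eigenvalues of $C$. Then*

$$\|\nabla\mathcal L(\theta)\|^2\ge\frac{8\,\lambda_{\min}(\mathbf K_\theta)}N\sum_{k=1}^K|\gamma_k|\,(1-\gamma_k)^2 .$$

The following hypotheses and constants are those of Fleissner et al. (2025, Definition 4.3).

**Definition 4.3 (Admissible initialization).** Fix $\lambda>0$ and $\rho,\delta\in(0,1)$. Call $\theta_0$ *admissible* if $\lambda_{\min}(\mathbf K_{\theta_0})\ge\lambda$ and $\mathcal L(0)\le1-\rho$. Put

$$\eta=\frac{4\lambda\,(1-\sqrt{1-\rho})}{N},$$

and let $T>0$ be any time with $(1-\rho)e^{-\eta T}\le\delta$.

**Theorem 4.4 (Width-independent convergence).** *Let $R=\max(1,\sqrt T)$ and $M>M(R)$. On $\mathcal E$, the flow from any admissible $\theta_0$ satisfies*

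$$\dot{\mathcal L}(t)<-\eta\,\mathcal L(t)\quad\text{for all }t\le T,$$

*and hence $\mathcal L(T)<\delta$.*

**Corollary 4.5 (Constancy of the NTK).** *In the same setting, $\|\theta_t-\theta_0\|\le R$ for all $t\le T$, and*

$$\sup_{t\le T}\ \sup_{\|x\|,\|x'\|\le1}\|K_{\theta_t}(x,x')-K_{\theta_0}(x,x')\|\le\frac{4c^2AR}{\sqrt M}.$$

Since $R\ge1$, this implies the original bound $O(R^2/\sqrt M)$. With $T=\eta^{-1}\log(1/\delta)$, the radius depends only on $\delta$ and $\eta$.

**Remark 4.6 (Scope).** If $\phi$ is $C^2$ and only $\phi$ and $\phi'$ are bounded, Theorem 4.4 still holds with high probability for large $M$, and the change of the NTK tends to zero in probability (Appendix A.1). The speed bound that is the main step of the original proof is not needed here, but it too follows from Lemma 4.1 (Appendix A.2).

## 5 PROOF FOR EMBEDDINGS OF ANY DIMENSION

**Proof of Lemma 4.1.** Differentiating $f$ gives

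$$K_\theta(x,x')=\frac1M\sum_{m=1}^M\Big(h(v_m)\,I+g(v_m)\,w_mw_m^\top\Big),\tag{2}$$

where $h(v)=\phi(v^\top x)\phi(v^\top x')$ and $g(v)=\phi'(v^\top x)\phi'(v^\top x')\,x^\top x'$. Both functions are bounded by $c^2$ and are $2c^2$-Lipschitz.

When a neuron moves a distance $\Delta$, from $(w^0,v^0)$ to $(w,v)$, its summand changes by

$$\big(h(v)-h(v^0)\big)I+\big(g(v)-g(v^0)\big)w^0w^{0\top}+g(v)\big(ww^\top-w^0w^{0\top}\big).$$

The norm of this change is at most

$$2c^2\Delta+2c^2\|w^0\|^2\Delta+c^2\big(2\|w^0\|\Delta+\Delta^2\big)\le3c^2\big(1+\|w^0\|^2\big)\Delta+c^2\Delta^2.\tag{3}$$

The displacements of the neurons satisfy $\sum_m\Delta_m^2\le R^2$. By Cauchy–Schwarz and the definition of $\mathcal E$, the average of (3) over $m$ is at most $3c^2AR/\sqrt M+c^2R^2/M$. This gives (1), since $R\le\sqrt M$ and $A\ge1$.

Finally, $\mathbf K_\theta-\mathbf K_{\theta_0}$ has $2N\times2N$ blocks, each obeying (1). Its norm is therefore at most $8Nc^2AR/\sqrt M$, which is below $\lambda/2$ when $M>M(R)$. ∎

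**Proof of Lemma 4.2.** Let $u$ be the gradient of the loss with respect to the stacked training outputs. Its blocks are

$$\frac{\partial\mathcal L}{\partial f(x_n)}=\frac2N(C-I)f(x_n^+),\qquad\frac{\partial\mathcal L}{\partial f(x_n^+)}=\frac2N(C-I)f(x_n).\tag{4}$$

By the chain rule, $\|\nabla\mathcal L\|^2=\|J^\top u\|^2\ge\lambda_{\min}(\mathbf K_\theta)\|u\|^2$. Let $a_{nk}$ and $b_{nk}$ be the coordinates of $f(x_n)$ and $f(x_n^+)$ in an orthonormal eigenbasis of $C$. Then $\gamma_k=\frac1N\sum_na_{nk}b_{nk}$, so $a^2+b^2\ge2|ab|$ yields

$$\|u\|^2=\frac4{N^2}\sum_k(1-\gamma_k)^2\sum_n\big(a_{nk}^2+b_{nk}^2\big)\ge\frac8N\sum_k(1-\gamma_k)^2|\gamma_k|.\qquad∎$$

**Proof of Theorem 4.4 and Corollary 4.5.** Since $\nabla\mathcal L$ is locally Lipschitz, the flow has a unique local solution. Along it $\dot{\mathcal L}=-\|\dot\theta\|^2$ and $\mathcal L\ge0$, so Cauchy–Schwarz gives

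$$\|\theta_t-\theta_0\|^2\le t\int_0^t\|\dot\theta_s\|^2\,ds\le t\,\mathcal L(0).\tag{5}$$

Hence the solution exists for all time, and $\|\theta_t-\theta_0\|\le R$ for $t\le T$. Lemma 4.1 now proves the corollary and shows that $\lambda_{\min}(\mathbf K_{\theta_t})>\lambda/2$ for $t\le T$.

The loss does not increase, so $\sum_k(1-\gamma_k)^2=\mathcal L(t)\le1-\rho$. Every $\gamma_k$ is therefore at least $1-\sqrt{1-\rho}$. Also $\mathcal L(t)>0$: a zero of the loss is an equilibrium, and by uniqueness it cannot be reached in finite time from $\mathcal L(0)>0$. For $t\le T$, Lemma 4.2 thus gives

$$-\dot{\mathcal L}(t)=\|\nabla\mathcal L(\theta_t)\|^2>\frac8N\cdot\frac\lambda2\cdot\big(1-\sqrt{1-\rho}\big)\,\mathcal L(t)=\eta\,\mathcal L(t).$$

Integrating, $\mathcal L(T)<(1-\rho)e^{-\eta T}\le\delta$. ∎

## 6 IMPLICATIONS FOR ARBITRARY INITIAL LOSS

Fleissner et al. (2025, Remark 4.6) expect the assumption $\mathcal L(0)<1$ to be unnecessary. Without it, the flow may linger near a saddle point, so an argument based on training time is of little help. We bound the length of the trajectory instead.

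Lemma 4.2 suggests how. At a critical point with a positive definite kernel, each $\gamma_k$ is $0$ or $1$, so the loss is an integer. Quantitatively, wherever $\lambda_{\min}(\mathbf K_\theta)\ge\lambda/2$,

$$\|\nabla\mathcal L\|^2\ge\frac\lambda N\operatorname{dist}(\mathcal L,\mathbb Z).\tag{6}$$

The function $\operatorname{dist}(\cdot,\mathbb Z)^{-1/2}$ is locally integrable. The weights therefore travel a bounded distance per unit of loss, however long this takes.

**Theorem 6.1 (Constancy of the NTK for all time).** *Let $B$ be a positive integer, $R=3B\sqrt{N/\lambda}$ and $M>M(R)$. On $\mathcal E$, if $\lambda_{\min}(\mathbf K_{\theta_0})\ge\lambda$ and $\mathcal L(0)\le B$, then*

$$\int_0^\infty\|\dot\theta_t\|\,dt<R,$$

*and (1) holds at $\theta=\theta_t$ for all $t\ge0$. Moreover, there is a $B$ independent of $M$ with $\mathbb P(\mathcal L(0)\le B)\ge1-\epsilon$.*

Appendix B.1 proves (6) and the theorem. For admissible initializations we may take $B=1$. The last paragraph of Section 5 then gives $\dot{\mathcal L}<-\eta\mathcal L$ for all $t\ge0$, at a width that depends on neither $\delta$ nor $\rho$.

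**Theorem 6.2 (Almost sure convergence to zero loss).** *Suppose in addition that $\phi$ is $C^2$ and $K\le N$. Outside a null set of initializations, the hypotheses of Theorem 6.1 imply $\mathcal L(t)\to0$.*

The proof, in Appendix B.2, is the only one that invokes a result from the literature. The condition $K\le N$ is necessary. If $K>N$, some unit vector $e$ is orthogonal to all $f(x_n)$, so $e^\top Ce=0$ and $\mathcal L\ge1$.

## 7 DISCUSSION

**Other losses.** Lemma 4.1 does not use the form of the loss, and (5) uses only its nonnegativity. Together they control the NTK up to times $t=o(M)$ for any smooth nonnegative loss with $\mathcal L(0)=O(1)$. This is consistent with the counterexample of Anil et al. (2024), whose loss is unbounded below.

**Limitations.** As in the original theorem, we treat one hidden layer and smooth activations, and we assume that the initial kernel is positive definite. We make no claim about ReLU networks. When $\mathcal L(0)\ge1$, we prove convergence but do not bound the time it takes.

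**Conclusion.** The kernel regime of Barlow Twins follows from the energy identity, an averaging bound for the kernel, and one inequality for the gradient. The last two also show that the NTK stays nearly constant without a small initial loss.

# Supplementary Materials

## A PROOFS FROM SECTION 4

### A.1 Activations with unbounded second derivative

Let $\phi$ be $C^2$ with $|\phi|,|\phi'|\le c$. The gradient of the loss is still locally Lipschitz, so only the estimate for $g$ in Lemma 4.1 needs to change.

For $b>0$ put $\beta=\max\big(2c,\max_{|s|\le b+1}|\phi''(s)|\big)$. Then $|\phi'(s)-\phi'(s_0)|\le\beta|s-s_0|$ for all $s\in\mathbb R$ and $|s_0|\le b$. This follows from the mean value theorem if $|s-s_0|\le1$, and from $|\phi'|\le c$ otherwise. Hence

$$|g(v)-g(v^0)|\le2c\beta\Delta+2c^2\,\mathbf 1\{\|v^0\|>b\}.$$

The same averaging proves (1) with the right side replaced by

$$\frac{4c\beta AR}{\sqrt M}+Z_b,\qquad Z_b=\frac{2c^2}M\sum_m\|w_m^0\|^2\,\mathbf 1\{\|v_m^0\|>b\}.$$

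The mean of $Z_b$ does not depend on $M$ and tends to zero as $b\to\infty$. Given $\xi>0$, choose $b$ with $\mathbb EZ_b\le\epsilon\xi/2$. By Markov's inequality, for all large $M$ the kernel changes by at most $\xi$ on the whole ball, with probability at least $1-2\epsilon$. Any $\xi<\lambda/(4N)$ gives $\lambda_{\min}(\mathbf K_\theta)>\lambda/2$ there, and the rest of Section 5 applies unchanged. ∎

### A.2 The initial loss and the speed of the weights

The $w_m^0$ are centered and independent of each other and of the $v_m^0$. Thus $\mathbb E\|f(x;\theta_0)\|^2\le c^2\,\mathbb E\|w_1^0\|^2$. Put $S^2=2Nc^2\,\mathbb E\|w_1^0\|^2/\epsilon$. By Markov's inequality, with probability at least $1-\epsilon$, the squared norms of the $2N$ initial outputs sum to at most $S^2$. In that case $\|C\|_F\le S^2/(2N)$ at initialization, and

$$\mathcal L(0)\le B:=\Big\lceil\big(\sqrt K+S^2/(2N)\big)^2\Big\rceil.\tag{7}$$

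Now intersect this event with $\mathcal E$. Fix any $T>0$, and let $R=\sqrt{BT}$ and $M\ge R^2$. By (5), the flow stays in the ball of radius $R$ up to time $T$. By (2) and (1), on this ball $\|K_\theta(x,x')\|\le\Lambda:=5c^2A$. Taking $x'=x$ shows that $\theta\mapsto f(x;\theta)$ is $\sqrt\Lambda$-Lipschitz there, so each training output has norm at most $S+\sqrt\Lambda R$. With (4), for $t\le T$,

$$\|\dot\theta_t\|^2=u^\top\mathbf K_{\theta_t}u\le2N\Lambda\|u\|^2\le16\Lambda B\big(S+\sqrt\Lambda R\big)^2.$$

This recovers Theorem 4.1 of Fleissner et al. (2025), with a width-independent speed bound of order $1+\sqrt T$. ∎

## B PROOFS FROM SECTION 6

### B.1 Proof of Theorem 6.1

Write $D(\ell)=\operatorname{dist}(\ell,\mathbb Z)$. Every real $\gamma$ satisfies

$$|\gamma|(1-\gamma)^2\ge\tfrac14D\big((1-\gamma)^2\big).$$

For $|\gamma|\ge\frac14$, this holds because $D(\ell)\le\ell$ for $\ell\ge0$. For $|\gamma|<\frac14$, the left side is at least $\frac9{16}|\gamma|$, while $D((1-\gamma)^2)\le|(1-\gamma)^2-1|\le\frac94|\gamma|$. Since $D$ is subadditive, $\sum_kD((1-\gamma_k)^2)\ge D(\mathcal L)$, and Lemma 4.2 gives (6). By Lemma 4.1, inequality (6) holds on the closed ball of radius $R$ around $\theta_0$.

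If $\theta_0$ is critical, the flow does not move. Otherwise, by uniqueness, the gradient never vanishes along the flow, so the loss is strictly decreasing and can serve as the variable of integration. As long as the flow has stayed in the ball,

$$\int_0^t\|\dot\theta_s\|\,ds=\int_0^t\frac{-\dot{\mathcal L}(s)}{\|\nabla\mathcal L(\theta_s)\|}\,ds\le\sqrt{\frac N\lambda}\int_0^B\frac{d\ell}{\sqrt{D(\ell)}}=2\sqrt2\,B\sqrt{\frac N\lambda}<R.$$

The flow therefore never reaches the boundary, and the bound holds for all $t$. Lemma 4.1 gives the claim about the kernel, and (7) gives the claim about $B$. ∎

### B.2 Proof of Theorem 6.2

We use the following consequence of the center-stable manifold theorem.

**Theorem (Lee et al., 2019, Theorem 2).** *Let $G:\mathbb R^p\to\mathbb R^p$ be $C^1$ with everywhere invertible Jacobian. Call a fixed point unstable if the Jacobian there has an eigenvalue of modulus greater than one. The set of points whose iterates under $G$ converge to an unstable fixed point has Lebesgue measure zero.*

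By Theorem 6.1, the trajectory has finite length and converges to a point $\theta_\infty$ of the ball. This point is critical because $\|\nabla\mathcal L(\theta_t)\|$ is integrable. At $\theta_\infty$ we have $J^\top u=0$ and $JJ^\top\succ0$, so $u=0$. By (4), all training outputs lie in $U=\ker(C-I)$.

Suppose that $\mathcal L(\theta_\infty)>0$. Then $\dim U<K\le N$. Choose a unit vector $e\perp U$. It is orthogonal to all training outputs, so $Ce=0$. The $N$ vectors $f(x_n)+f(x_n^+)\in U$ are linearly dependent, so there are numbers $a_n$ with

$$\sum_na_n\big(f(x_n)+f(x_n^+)\big)=0,\qquad\sum_na_n^2=N.$$

For every $n$, add $s\,a_ne$ to both $f(x_n)$ and $f(x_n^+)$. This turns $C$ into $C+s^2ee^\top$ and changes the loss by $-2s^2+s^4$. The Hessian $H$ of the loss with respect to the outputs thus has a negative direction. Since $u=0$, we have $\nabla^2\mathcal L(\theta_\infty)=J^\top HJ$. Since $J$ is surjective, this matrix has a negative eigenvalue.

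Let $G$ be the time-one map of the flow. It is defined everywhere by (5). Because $\nabla\mathcal L$ is $C^1$, the map $G$ is $C^1$, and its Jacobian is invertible by Liouville's formula. The Jacobian at the fixed point $\theta_\infty$ is $\exp(-\nabla^2\mathcal L(\theta_\infty))$, which has an eigenvalue greater than one. By the quoted theorem, the initializations with $\mathcal L(\theta_\infty)>0$ lie in a Lebesgue null set, which has Gaussian probability zero. ∎
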